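\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\title{Asymptotics of the Optimal Search Scheme for Specimens with Unknown Levels of Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $N$ specimens, $d$ are contaminated, by arbitrary and unknown positive amounts. A test on a set of specimens returns the exact total amount of
contaminant in the set. This is the problem of finding light coins of unknown weights with a spring scale.

We prove that the worst-case number of tests of an optimal deterministic adaptive scheme is
\[
(1+o(1)) \max\left\{d, \ \frac{2d \log (N/d)}{\log d}\right\}
\]
as $d \to \infty$, uniformly in $N \geq d$. For every $\varepsilon > 0$ a single scheme, which is not told $d$ and performs polynomially many arithmetic
operations, comes within a factor $1+\varepsilon$ of this value for all large $d$. If the specimens are contaminated independently with probability
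$p \sim a/N^{\beta}$, $0 \leq \beta < 1$, the optimal expected number of tests, for the least favorable amounts, is asymptotic to
$\max\{1, 2\beta/(1-\beta)\}\, a N^{1-\beta}$. Thus one test per contaminated specimen is asymptotically enough precisely when $\beta \leq 1/3$.
\end{abstract}
\textbf{Keywords.} Adaptive group testing; binary search scheme; coin weighing; additive queries; prevalence; asymptotics.\\\\
\textbf{2020 AMS Mathematics Subject Classification.} 68Q25; 60C05; 94A15.

\section{Introduction}
Suppose that $N \geq 2$ containers hold one specimen each, and that the $i$-th specimen carries an unknown amount $x_i \geq 0$ of a contaminant. We call $x_i$ its
\emph{load}, we say that the specimen is contaminated if $x_i > 0$, and we denote by $d$ the number of contaminated specimens. The task is to find all of them
with as few tests as possible. Throughout, $\log$ is the binary logarithm.

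In classical group testing (see, e.g., \cite{Do}, \cite{A-J-S}) a test on a mixture reveals only whether the mixture is contaminated. For such tests
Papanicolaou \cite{P1} analyzed a binary search scheme, which keeps halving the contaminated groups and needs no information about $d$. In \cite{P2} he let the
specimens be contaminated independently with probability $p \sim a/N^{\beta}$. He found that the expected number of tests is asymptotic to $(3a/2) \log N$ if
$\beta = 1$, and is $O(N^{1-\beta} \log N)$ if $0 < \beta < 1$.

As a second application, both papers mention the search for counterfeit coins, each lighter than a genuine coin by an unspecified amount. A weighing,
however, tells more than whether a counterfeit is present: it gives the total missing weight. The same is true, ideally, of a measurement of radiation or of a
toxic substance. We ask how many tests are needed when these readings are used.

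Accordingly, a \emph{test} on a set $S$ of specimens returns the real number $x(S) := \sum_{i \in S} x_i$. A \emph{scheme} is a deterministic rule which chooses
each test on the basis of the previous readings and which, for every $x \in [0, \infty)^N$, stops after some number $T(x)$ of tests and names the contaminated
specimens correctly. We set
\[
T^*(N, d) := \min_{\text{schemes}} \ \max\{T(x) : x \text{ has exactly } d \text{ nonzero entries}\}.
\]

\medskip

The case where all nonzero loads are equal is classical (see, e.g., \cite{E-R}, \cite{L}, \cite{C-M}). For that case Bshouty \cite{B} gave a polynomial-time
scheme with $(2+o(1))\, d \log(N/d)/\log d$ tests, as $d$ and $N/d$ grow. For unknown loads the literature gives the order of magnitude. Choi and Kim \cite{C-K},
under some restrictions, and Bshouty and Mazzawi \cite{B-M2}, in general, showed nonconstructively that $O(d \log N/\log d)$ tests suffice. Bshouty and Mazzawi
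\cite{B-M1} also gave a deterministic polynomial-time scheme with $O(d \log N/\log d + d \log\log d)$ tests. Randomized polynomial-time algorithms remove the last term
(see \cite{K}, \cite{C}, and, for a version which never errs and is not told $d$, \cite{C-L}). These results do not identify the leading constant.

\medskip

Here we determine that constant. For real $d \in [2, N]$ let
\begin{equation}
\lambda(N, d) := \max\left\{1, \ \frac{2 \log(N/d)}{\log d}\right\}.
\label{I1}
\end{equation}
We prove (Theorems 1 and 2) that
\begin{equation}
T^*(N, d) \sim d\, \lambda(N, d), \qquad d \to \infty, \quad \text{uniformly in } N \geq d.
\label{I2}
\end{equation}
For large $d$ this value is attained, within any prescribed factor $1 + \varepsilon$, by a polynomial-time scheme which also finds the loads and which, like the binary
search scheme, is not told $d$. Theorem 3 and Corollary 1 give the optimal expected number of tests for random contamination whenever $Np \to \infty$. In the regimes of
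\cite{P2} the answer changes its form at $\beta = 1/3$.

The two terms in \eqref{I1} have a simple meaning. If the positions of the contaminated specimens were known, $d$ tests would be needed to measure their loads. If
the loads were known to be equal, about $2d \log(N/d)/\log d$ tests would be needed to find the positions. Formula \eqref{I2} says that doing both
costs the maximum of these numbers, rather than their sum.

The main work is the upper bound. We search a tree, guessing the next level for many nodes at once and using the positivity of the loads to verify the
guess, as in \cite{B-M1}. If every branching and every step along a path is paid for separately, one arrives at the sum of the two costs. To merge them, we label the edges of the tree with
primes and multiply each load by the product of the primes on its path. A divisibility argument (Lemma 3) then shows that, whatever the real loads are, the readings
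spent on the branchings leave only few possibilities for the paths.

Our results assume exact readings and nonnegative loads. They are asymptotic: the size of $d$ from which they apply, and the exponent of the running time,
grow rapidly as $\varepsilon$ decreases.

\section{Asymptotics of the optimal number of tests}
By a \emph{form} we mean a linear function with nonnegative integer coefficients. Its \emph{height} is its largest coefficient. We need three lemmas. The idea of
obtaining large coefficients from ordinary weighings goes back to \cite{L} and \cite{C-M}, and it is used in \cite{B} and \cite{B-M1}. Those constructions give
triangular systems, whereas the first lemma recovers each form by itself.

\medskip

\textbf{Lemma 1.} Any $M$ forms in $x$ of height at most $H$, no two of which involve the same specimen, can be evaluated with at most
$M + 2H(H + \sqrt{M})$ tests.

\smallskip

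\textit{Proof}. Choose a prime $P$ between $\max\{H, \sqrt{M}\}$ and twice this number. Give the forms distinct pairs $(u_\alpha, v_\alpha) \in \mathbb{F}_P^2$, and
associate to the $\alpha$-th form the line
\[
\Lambda_\alpha := \{(t, u_\alpha t + v_\alpha) : 0 \leq t < H\} \subset \{0, \ldots, H-1\} \times \mathbb{F}_P .
\]
The lines of two different forms have at most one common point. If specimen $i$ has coefficient $c_i > 0$ in the $\alpha$-th form, let $\Gamma_i$ consist of $c_i$
points of $\Lambda_\alpha$. For the remaining specimens let $\Gamma_i = \emptyset$.

For each of the $HP$ points $\omega$ test the set $\{i : \omega \in \Gamma_i\}$. The readings with $\omega \in \Lambda_\alpha$ add up to
$\sum_i |\Gamma_i \cap \Lambda_\alpha|\, x_i$. This is the value of the $\alpha$-th form plus $x(S_\alpha)$, where $S_\alpha$ consists of those specimens of the other
forms for which $\Gamma_i$ meets $\Lambda_\alpha$. It remains to test the $M$ sets $S_\alpha$.
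\hfill $\blacksquare$

\medskip

The second lemma is an instance of the standard method of conditional expectations.

\medskip

\textbf{Lemma 2.} Given a list of $M$ subspaces of $\mathbb{R}^n$, each of dimension $k \geq 1$, and an integer $B \geq 2$, there is a form of height less than $B$
which vanishes identically on at most $M B^{-k}$ of them. It can be found with a number of operations polynomial in $M$, $n$ and $B$.

\smallskip

\textit{Proof}. In each subspace choose a basis whose vectors have their last nonzero entries in $k$ different positions, called pivots. We choose the coefficients
$c_1, c_2, \ldots \in \{0, \ldots, B-1\}$ in turn. Once $c_1, \ldots, c_i$ are chosen, the value of the form is determined on the basis vectors with pivot at most
$i$. Give a subspace weight $0$ if one of these values is nonzero, and weight $B^{-j}$ otherwise, where $j$ is the number of its pivots exceeding $i$.

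If $i+1$ is not a pivot of the subspace, the choice of $c_{i+1}$ does not change its weight. If it is a pivot, at most one value of $c_{i+1}$ leaves the weight
nonzero, and that value multiplies it by $B$. Hence some choice of $c_{i+1}$ does not increase the total weight. The total weight starts at $M B^{-k}$, and at the end
it counts the subspaces on which the form vanishes.
\hfill $\blacksquare$

\medskip

In the third lemma the bound does not depend on the real numbers $y_v$. Its proof replaces them by small integers which satisfy the relevant linear
relations, a device familiar from linear programming (see, e.g., \cite{F-T}).

\medskip

\textbf{Lemma 3.} Let $y_1, \ldots, y_m > 0$ and $c$ be real numbers, let $q_1, \ldots, q_R$ be distinct primes, and let $\Delta \geq 1$ and $b_{v,j}$ be integers.
Suppose that $q_j, \Delta, |b_{v,j}| \leq Q$ for all $v, j$. Then the equation
\begin{equation}
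\sum_{v=1}^m y_v \left(\frac{1}{q_{j_v}} + \frac{b_{v, j_v}}{\Delta}\right) = c
\label{A1}
\end{equation}
has at most $(c_0 m^3 \log Q)^m$ solutions $(j_1, \ldots, j_m) \in \{1, \ldots, R\}^m$, where $c_0$ is an absolute constant.

\smallskip

\textit{Proof}. We may assume that there is a solution. For each solution, regard \eqref{A1} as a homogeneous linear equation in $(y_1, \ldots, y_m, c)$. After
multiplication by $\Delta \prod_v q_{j_v}$ its coefficients are integers of absolute value at most $2Q^{m+1}$.

All these equations, together with the inequalities $y_v \geq 1$, define a polyhedron in $\mathbb{R}^{m+1}$. It contains a multiple of the given vector. It contains
no line, since $c$ is determined by $y$. Therefore it has a vertex. By Cramer's rule, a positive multiple $(\bar{y}, \bar{c})$ of this vertex has integer entries of
absolute value at most $(m+1)!\,(2Q^{m+1})^{m+1}$. Thus $\bar{y}_v \geq 1$, and every solution of \eqref{A1} remains a solution when $(y, c)$ is replaced by
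$(\bar{y}, \bar{c})$.

Take a solution and an index $j$ for which $I := \{v : j_v = j\}$ is nonempty. Multiplying the equation for $(\bar{y}, \bar{c})$ by $\Delta$ and by all the primes other than $q_j$,
we see that
\[
q_j \quad \text{divides} \quad \Delta \sum_{v \in I} \bar{y}_v .
\]
The number on the right is a positive integer which depends only on $I$, and it has $O(m^2 \log Q)$ prime divisors. A solution is specified by the partition of
$\{1, \ldots, m\}$ into the sets $I$, which can be chosen in at most $m^m$ ways, and by one such divisor for each set.
\hfill $\blacksquare$

\subsection{One step of the search}

In this subsection and the next, $k \geq 10$ is a fixed integer which controls the accuracy, and the implied constants may depend on $k$. Let $\ell$ be an integer,
sufficiently large in terms of $k$, and set
\begin{equation}
\begin{gathered}
r := \lceil \ell^{0.1} \rceil, \qquad R := 2^r, \qquad L := \lceil k^2 \ell / r \rceil,
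\\
\sigma := \lceil \ell^{0.25} \rceil, \qquad s := \sigma^2, \qquad C := 2^{\lceil \ell^{0.95} \rceil}.
\end{gathered}
\label{B1}
\end{equation}
The symbol $o(\cdot)$ refers to $\ell \to \infty$, and $q_1, \ldots, q_R$ are the first $R$ primes. In the next proposition the rows stand for nodes of a search tree,
and the entries for their children.

\medskip

\textbf{Proposition 1.} Let $z = (z_{v,j})$ be an unknown nonnegative array with at most $L$ rows and with $R$ columns, whose row sums $y_v$ are known and positive. Let
$e$ be the (unknown) number of nonzero entries minus the number of rows. Then $z$ can be determined by asking adaptively for the values of at most
\begin{equation}
\left(1 + \frac{1}{k}\right) e + 5k
\label{B2}
\end{equation}
forms in $z$ of height at most $C$, in addition to either one of the following:

(A) the single value $\varphi(z) := \sum_{v,j} z_{v,j}/q_j$;

(B) the values of $k^2 + k + 1$ suitably chosen forms of height at most $2^{\ell}$.

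\noindent The computation takes $2^{O(\ell)}$ arithmetic operations and comparisons.

\smallskip

\textit{Proof}. \textit{Step 1: Checks.} A \emph{cell} is a set of positions in one row on which the sum of $z$ is known and positive. A \emph{piece} $\mathcal{P}$ is a
family of at most $L$ disjoint cells. The array $z_{\mathcal{P}}$ agrees with $z$ on these cells and vanishes elsewhere. A \emph{pattern} is a subset $E$ of the
union of the cells which meets every cell, and its \emph{excess} is $|E| - |\mathcal{P}|$. The excess $e(\mathcal{P})$ of the piece is that of the support of
$z_{\mathcal{P}}$.

Let $V(E)$ be the space of the real arrays supported in $E$ whose sum over each cell is zero. Its dimension is the excess of $E$. It depends only on the \emph{core} of
$E$, by which we mean the family of those intersections of $E$ with the cells that have at least two points. A core of excess at most $2s$ has at most $4s$ points.
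Hence the number of such cores, over all possible pieces, is at most
\begin{equation}
(4sLR + 1)^{4s} = 2^{O(sr)} = C^{o(1)}.
\label{B3}
\end{equation}
Consequently, a piece has at most $C^{o(1)} R^L = 2^{O(\ell)}$ patterns of excess at most $2s$.

Suppose that we know the values of some linear functions at $z_{\mathcal{P}}$, and let $b \leq 2s$. A \emph{$b$-candidate} is a nonnegative array $z'$ such that
\begin{itemize}
\item its support $E$ is a pattern of excess at most $b$;
\item it has the same cell sums, and gives the same values to the known functions, as $z_{\mathcal{P}}$;
\item the known functions have no common zero in $V(E) \setminus \{0\}$.
\end{itemize}
Each pattern is the support of at most one candidate, so the candidates can be listed by linear algebra.

A \emph{$b$-check} goes as follows. Apply Lemma 2, with $B = C$, to the lines spanned by the differences of pairs of candidates. Ask for the value of the resulting form
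at $z_{\mathcal{P}}$ and discard the candidates that disagree with it. This divides the number of pairs by at least $C$. Repeat until at most one candidate is left. If a
candidate $z'$ with support $E$ is left, ask for the sum of $z_{\mathcal{P}}$ outside $E$. If this sum is zero, then $z_{\mathcal{P}} - z' \in V(E)$, because
$z \geq 0$. Hence $z_{\mathcal{P}} = z'$, and we say that the check succeeds. In all other cases it fails.

A check never gives a wrong answer, and it succeeds whenever $z_{\mathcal{P}}$ is a $b$-candidate. It uses at most $2$ forms if there are fewer than $\sqrt{C}$
candidates. In any case it uses $O(\ell^{0.05})$ forms, hence at most $r$.

\smallskip

\textit{Step 2: Forms in general position.} We construct forms $g_1, \ldots, g_s$ of height at most $C$. Consider any core of excess at most $2s$, with space $V$, and
any division of its members into two classes. The division gives a decomposition $V = V_0 \oplus V_1$. For $0 \leq u \leq i \leq s$ let $V_{u,i}$ consist of the arrays
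$\eta_0 + \eta_1$, with $\eta_0 \in V_0$ and $\eta_1 \in V_1$, such that
\[
g_j(\eta_0) = 0 \ \ \text{for } j \leq u \qquad \text{and} \qquad g_j(\eta_0 + \eta_1) = 0 \ \ \text{for } j \leq i.
\]
Given $g_1, \ldots, g_i$, there are $C^{o(1)}$ spaces $V_{u,i}$, by \eqref{B3}. Pick a line in each nonzero one. By Lemma 2 we can choose $g_{i+1}$ so that it vanishes on
none of these lines. Then $\dim V_{u,i+1} = \dim V_{u,i} - 1$ unless $V_{u,i} = \{0\}$. Taking $u = 0$ we obtain
\begin{equation}
\dim\left(V \cap \ker g_1 \cap \cdots \cap \ker g_i\right) = \max\{\dim V - i, \, 0\}.
\label{B4}
\end{equation}
This applies to $V_0$ and $V_1$ as well. If both have dimension at least $u$, it gives $\dim V_{u,u} = \dim V - 2u$. Therefore
\begin{equation}
V_{u,s} = \{0\} \qquad \text{whenever} \quad \dim V_0, \, \dim V_1 \geq u \quad \text{and} \quad \dim V \leq s + u.
\label{B5}
\end{equation}

\smallskip

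\textit{Step 3: Few candidates.} Consider the piece whose cells are the rows. We claim that, for every $u \leq s$, the values $g_1(z), \ldots, g_u(z)$ together with
(A) or (B) leave only $C^{o(1)}$ $u$-candidates. By \eqref{B3} it suffices to prove such a bound for the candidates with a given core.

Let the core have excess $t \leq u$ and space $V$, and let $U$ be the set of the rows it does not meet. In each row $v \notin U$ fix a point $(v, j_v)$ of the core. For
$J = (j_v)_{v \in U} \in \{1, \ldots, R\}^U$ put
\[
\zeta(J) := \sum_{v} y_v\, \delta_{v, j_v},
\]
where the sum is over all rows and $\delta_{v,j}$ is the array with a single $1$ in position $(v, j)$. A candidate with the given core lies in $\zeta(J) + V$, where $J$ lists
the positions of its nonzero entries in the rows of $U$.

By \eqref{B4}, the space of all arrays is the direct sum of $V$ and $\ker g_1 \cap \cdots \cap \ker g_t$. Let $\Pi$ be the projection onto the second summand along $V$.
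The difference of two candidates lies in that summand. So, for candidates $z'$, $z''$ with the given core,
\begin{equation}
z' - z'' = \Pi \zeta(J') - \Pi \zeta(J'').
\label{B6}
\end{equation}
In particular, $J$ determines the candidate.

In case (A), formula \eqref{B6} shows that $\varphi(\Pi \zeta(J))$ is the same for all these candidates. Let $G$ be the matrix with rows $g_1, \ldots, g_t$. Let $Z$
be the matrix whose columns are the arrays $\delta_{v,j} - \delta_{v,j_v}$, where $(v,j)$ is a point of the core and $j \neq j_v$. These columns are a basis of $V$, and
$\Pi = I - Z(GZ)^{-1}G$. Hence
\[
\varphi(\Pi \delta_{v,j}) = \frac{1}{q_j} + \frac{b_{v,j}}{\Delta},
\qquad \text{where} \quad
\Delta := |\det GZ| \prod_{(v',j') \text{ in the core}} q_{j'}
\]
and the $b_{v,j}$ are integers (if $t = 0$, then $\Pi = I$, $\Delta = 1$ and $b_{v,j} = 0$). The matrix $GZ$ has order at most $s$ and entries bounded by $C$, and the core has
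at most $2s$ points. So $\Delta$, $|b_{v,j}|$ and $q_j$ are at most $2^{\ell^2}$. The rows outside $U$ contribute a constant to $\varphi(\Pi\zeta(J))$, so $J$ satisfies an
equation of type \eqref{A1} with $m = |U| \leq L$. By Lemma 3 the number of candidates is at most $\ell^{O(L)} = 2^{O(\ell^{0.9} \log \ell)} = C^{o(1)}$.

In case (B), observe that the points $\Pi\zeta(J)$ depend only on the core, the row sums and the forms $g_i$. They can therefore be computed before anything is asked.
For all cores of excess at most $s$, list the affinely independent $(k+1)$-tuples of such points. The list has at most
\[
C^{o(1)} R^{L(k+1)} = 2^{k^2(k+1)\ell + o(\ell)} < 2^{k\ell(k^2+k+1)}
\]
members, and the differences within a tuple span a space of dimension $k$. Apply Lemma 2 with $B = 2^{\ell}$, keep only the tuples on which the resulting form is
constant, and repeat. After $k^2 + k + 1$ forms no tuple is left. These are the forms of (B).

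By \eqref{B6}, the candidates with a given core now lie in an affine space of dimension at most $k-1$. The same is true of their restrictions to the rows of $U$, which
determine them. So they are distinguished by at most $k-1$ entries in these rows. Such an entry is $0$ or $y_v$, and hence there are at most $2^{k-1}$ candidates. The claim
is proved.

\smallskip

\textit{Step 4: Small excess.} Obtain (A) or (B). Then ask for $g_1(z), g_2(z), \ldots$ in turn. When $u$ of these values are known and $u \in \{0, 1, 4, 9, \ldots, \sigma^2\}$,
perform a $u$-check, and stop if it succeeds. By Step 3 each check uses at most $2$ forms. If $e \leq s$, then by \eqref{B4} we stop no later than at
$u = \lceil \sqrt{e}\, \rceil^2$. The number of forms used is then at most $e + 4\sqrt{e} + 5$. This does not exceed \eqref{B2}, since $4\sqrt{e} \leq e/k + 4k$.

\smallskip

\textit{Step 5: Large excess.} If all these checks fail, then $e > s$, and we have used at most $s + 2\sigma + 2$ forms. We continue in such a way that the $s$ values $g_i(z)$ are not
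wasted. Call a piece $\mathcal{P}$ \emph{open} if $e(\mathcal{P}) > s$ and $g_1(z_{\mathcal{P}}), \ldots, g_s(z_{\mathcal{P}})$ are known. The piece formed by the rows is open.

An open piece is split into two pieces $\mathcal{P}_0$, $\mathcal{P}_1$ as follows. If it has several cells, divide them into two families whose sizes differ by at most
one. If it has one cell, halve the cell and ask for the sum over one half. As long as one of the halves has sum zero, discard it and halve the other. After at most $r$
forms we have two cells, and we let each of them be a piece. In both cases the excesses $e_0$, $e_1$ of the new pieces satisfy
$s \leq e_0 + e_1 \leq e(\mathcal{P})$.

Now ask for $g_1(z_{\mathcal{P}_0}), g_2(z_{\mathcal{P}_0}), \ldots$ in turn. The values at $z_{\mathcal{P}_1}$ follow by subtraction. When $u$ values have been asked for and
$u \in \{0, \sigma, 2\sigma, \ldots, s\}$, perform a $2s$-check on each of $\mathcal{P}_0$, $\mathcal{P}_1$ and $\mathcal{P}_0 \cup \mathcal{P}_1$. The last of these checks uses both the $s$ old and
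the $u$ new values. Stop when a check succeeds or $u = s$. Let
\begin{equation}
\tau := \min\{e_0, \, e_1, \, e_0 + e_1 - s, \, s\} = \min\{e_0, s\} + \min\{e_1, s\} - s.
\label{B7}
\end{equation}
We stop no later than at the first multiple $u$ of $\sigma$ with $u \geq \tau$. Indeed, if $u \geq e_0$ or $u \geq e_1$, the check on that piece succeeds by \eqref{B4}.
Otherwise, if $u \geq e_0 + e_1 - s$, the check on the union succeeds by \eqref{B5}. In the remaining case $u = s$.

When we stop, each $z_{\mathcal{P}_i}$ is either determined or has all its $s$ values $g_j(z_{\mathcal{P}_i})$ known. The latter holds because $u = s$ or because the other piece is
determined. Perform one more $2s$-check on each undetermined piece. If it fails, the piece is open, by \eqref{B4}, and we split it in the same way. Altogether one splitting uses at
most $\tau + O(\sigma r)$ forms.

An open piece has $\min\{e(\mathcal{P}), s\} = s$, so the numbers \eqref{B7} telescope over the splittings. The excesses of the final pieces add up to at most $e$.
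Therefore $\sum \tau \leq e - s$. Furthermore, there are at most $\lceil \log L \rceil + r = O(r)$ generations of open pieces, and each generation contains at most $e/s$ of them.
The total number of forms is thus at most
\[
(s + 2\sigma + 2) + (e - s) + O\left(\sigma r \cdot \frac{re}{s}\right) = e + O\left(\frac{r^2 e}{\sigma}\right) = (1 + o(1))\, e,
\]
which again does not exceed \eqref{B2}.

All the lists used above have length $2^{O(\ell)}$, and the bound on the computation follows.
\hfill $\blacksquare$

\subsection{The search scheme}

Since $\lambda(N, d) = \max\{1, \, 2 \log N/\log d - 2\}$, the function $\lambda$ is nonincreasing in $d$ and satisfies
\begin{equation}
\frac{2}{3} \cdot \frac{\log N}{\log d} \leq \lambda(N, d) \leq 2\, \frac{\log N}{\log d}.
\label{C1}
\end{equation}
From the first of these inequalities we get, for $d, D \in [2, N]$,
\begin{equation}
\lambda(N, D) \leq (1 + 6\delta)\, \lambda(N, d) \qquad \text{whenever} \quad D \geq d^{1-\delta} \ \ \text{and} \ \ 0 \leq \delta \leq 1/2.
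\label{C2}
\end{equation}
We first show how to find a prescribed number of contaminated specimens.

\medskip

\textbf{Proposition 2.} There is an integer $D_0 = D_0(k)$ with the following property. For all integers $D$, $N$ with $D_0 \leq D \leq N$ there is a deterministic procedure which
reports some number $f \leq 2D$ of contaminated specimens, with their loads, and uses at most
\begin{equation}
\lambda(N, D) \left[\left(1 + \frac{20}{k}\right) f + \frac{D}{k}\right]
\label{C3}
\end{equation}
tests. If $f < D$, then all contaminated specimens have been reported. The computation takes $N^{O(1)}$ operations.

\smallskip

\textit{Proof}. Write $\lambda = \lambda(N, D)$, set
\[
\ell := \left\lfloor \left(\frac{1}{2} - \frac{1}{k}\right) \log D \right\rfloor, \qquad W := \left\lceil D^{1 - 1/k} \right\rceil,
\]
and take the parameters \eqref{B1}. Notice that $L$, $R$ and $C$ are $D^{o(1)}$. All estimates below are uniform in $N$ and $x$.

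Let $n \geq 1$ be the least integer with $W R^n \geq N$. Place the specimens at the leaves of $W$ complete $R$-ary trees of depth $n$, giving load $0$ to the unused leaves. Let
$h := \min\{n, \lceil \ell/r \rceil\}$. For a leaf $v$ let $F(v)$ be its load. For a node $v$ of depth $t < n$, with children $v_1, \ldots, v_R$, let
\begin{equation}
F(v) := \sum_{j=1}^R q_j F(v_j) \ \ \text{if } t < h, \qquad F(v) := \sum_{j=1}^R F(v_j) \ \ \text{if } t \geq h.
\label{C4}
\end{equation}
Then $F(v)$ is a form in the loads below $v$. It is positive exactly when one of them is, in which case we call $v$ \emph{positive}. By Chebyshev's estimate $q_R = O(R \log R)$, the
height of $F(v)$ is at most $q_R^{\,h} \leq 2^{(1+o(1))\ell}$.

Suppose that $F$ is known on a \emph{group} of at most $L$ positive nodes of the same depth $t < n$. Then Proposition 1 gives $F$ on all their children, as follows.
\begin{itemize}
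\item If $t < h$, use case (A) with $z_{v,j} = q_j F(v_j)$. Here $\varphi(z) = \sum_{v,j} F(v_j)$, which is a form in $x$.
\item If $t \geq h$, use case (B) with $z_{v,j} = F(v_j)$. Here each $z_{v,j}$ is a plain sum of loads.
\end{itemize}
In both cases the row sums are the numbers $F(v)$. Everything we ask for is a form in the loads below the group, of height at most
\[
H := \max\{C q_R^{\,h}, \, 2^{\ell}\} = D^{1/2 - 1/k + o(1)}.
\]

A \emph{batch} is a set of fewer than $2W$ positive nodes of the same depth on which $F$ is known. To \emph{refine} it, divide it into groups of $L$ nodes, the last of which may be
smaller, and treat the groups in parallel. In each round every unfinished group asks for one form, and these forms are evaluated together by Lemma 1. There are
$O(LR) = D^{o(1)}$ rounds. Hence the number of tests exceeds the number of forms by at most
\begin{equation}
D^{o(1)} H \left(H + \sqrt{2W}\right) = D^{1 - 3/(2k) + o(1)} = o(W/L).
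\label{C5}
\end{equation}

The procedure begins by evaluating $F$ at the roots, which takes at most $2W$ tests by Lemma 1. The positive roots, if there are any, form the first batch. A batch of depth $n$ is processed by
reporting its specimens. A batch of smaller depth is processed by refining it. If it has fewer than $2W$ positive children, they form one new batch; otherwise they are divided into
batches with sizes in $[W, 2W)$. The new batches are then processed recursively, each one being completed before the next is started. We stop when nothing is left or when at least
$D$ specimens have been reported. Thus $f < D + 2W \leq 2D$, and $f < D$ only if the search is complete.

Let us count the tests. At each depth, all refined batches except at most one have been completed, and every node of a completed batch lies above a reported specimen. So at most
$f' := f + 2W$ nodes of each depth are refined. Every positive node has a positive child. By induction, therefore, at each depth either there is only one batch or all
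batches have at least $W$ nodes. It follows that at each depth we refine at most $f'/W$ batches and at most $f'/L + f'/W = (1 + o(1)) f'/L$ groups. The additional tests
\eqref{C5} amount to $o(f'/L)$ per depth.

The sum of the numbers $e$ over all groups equals the number of positive nodes found but not refined, minus the number of positive roots. Such a node is either a reported specimen or a
child of one of the at most $n$ refined batches which are not completed. Hence $\sum e \leq f + 2WRn$. By \eqref{C1} we have
$n \leq \log N \leq \frac{3}{2} \lambda \log D$, so that $WRn = o(\lambda D)$.

By Proposition 1, a group asks for at most $(1 + 1/k)e + 7k$ forms if its depth is less than $h$, and for at most $k^2$ more otherwise. The number of tests is therefore at most
\begin{equation}
\left(1 + \frac{1}{k}\right) f + o(\lambda D) + (1 + o(1))\, \frac{f'}{L} \left[7kn + k^2 (n - h)\right].
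\label{C6}
\end{equation}
The definitions of $n$, $W$ and $\lambda$ give $nr \leq \log(N/W) + r \leq (\lambda/2 + 1/k) \log D + r$. Moreover, either $h = n$ or $hr \geq \ell$. So, for large $D$,
\[
\frac{nr}{\ell} \leq \left(1 + \frac{6}{k}\right) \lambda \qquad \text{and} \qquad \frac{(n-h)r}{\ell} \leq \left(1 + \frac{6}{k}\right) \lambda - 1.
\]
Since $1/L \leq r/(k^2 \ell)$, the last term of \eqref{C6} is at most $f'(\lambda - 1 + 18\lambda/k)$. As $f' = f + o(D)$, the quantity \eqref{C6} is at most
$(1 + 19/k) \lambda f + o(\lambda D)$, and \eqref{C3} follows. The bound on the computation follows from Proposition 1, since $\ell \leq \log N$.
\hfill $\blacksquare$

\medskip

The term $-1$ in the last estimate is the saving produced by the primes in \eqref{C4}. It cancels the $f$ tests spent on the branchings.

\medskip

\textbf{Theorem 1.} For every $\varepsilon > 0$ there are constants $d_0$, $c_1$ and a scheme with the following properties. The scheme is given only $N$. It determines every
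$x \in [0, \infty)^N$, with at most $N^{c_1}$ arithmetic operations and comparisons. If $x$ has $d$ nonzero entries, then
\begin{equation}
T(x) \leq (1 + \varepsilon)\, d\, \lambda(N, d) \ \ \text{if } d \geq d_0, \qquad T(x) \leq c_1 \log N \ \ \text{if } d < d_0.
\label{C7}
\end{equation}

\smallskip

\textit{Proof}. Choose $k \geq 10$ so that $(1 + 6/k)(1 + 23/k) < 1 + \varepsilon$. We shall take $d_0 \geq D_0$. If $N < D_0$, test the specimens individually. Otherwise run the procedure
of Proposition 2 with $D = D_1 := D_0$. If the $i$-th run reports $f_i < D_i$ specimens, stop. If not, leave the reported specimens out of all later tests, which amounts to giving them
load $0$, and run the procedure with $D_{i+1} := f_1 + \cdots + f_i$.

This determines $x$ in $O(\log N)$ runs. We have $D_2 \geq D_1$, and $D_{i+1} \geq 2D_i$ for $i \geq 2$. Hence $D_1 + \cdots + D_i \leq 3D_i$. Also $D_i \leq \max\{d, D_0\}$. By \eqref{C3} and
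\eqref{C1} the $i$-th run uses $O(D_i \log N)$ tests, which gives the second bound in \eqref{C7}.

Let $d \geq D_0$. By \eqref{C2} and \eqref{C3}, the runs with $D_i \geq d^{1 - 1/k}$ use together at most
\[
\left(1 + \frac{6}{k}\right) \lambda(N, d) \left[\left(1 + \frac{20}{k}\right) d + \frac{3d}{k}\right]
\]
tests. The other runs use $O(d^{1 - 1/k} \log N)$ tests. By \eqref{C1} this is $o(d\, \lambda(N, d))$ as $d \to \infty$, uniformly in $N$. The first bound in \eqref{C7} follows for a suitable $d_0$.
\hfill $\blacksquare$

\subsection{Asymptotics of the worst-case number of tests}

For the second term of \eqref{I1} it is enough to consider equal loads. Counting the possible readings gives only half of the bound we need. The missing factor comes from the
dependence balance method of Hekstra and Willems \cite{H-W}, which Kramer and Gastpar \cite{K-G} applied to Gaussian channels with feedback. We include the short argument in full.

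\medskip

\textbf{Lemma 4.} Suppose that each of $m$ disjoint blocks of $b \geq 2$ specimens contains exactly one contaminated specimen, of load $1$, in independent uniformly distributed
positions, and that all other loads are fixed. Then every scheme satisfies
\[
\mathbb{E}[T] \geq (2 - o(1))\, \frac{m \log b}{\log m}, \qquad m \to \infty,
\]
where the $o(1)$ depends only on $m$.

\smallskip

\textit{Proof}. In this proof entropy $H$ and mutual information $I$ are measured in nats. Let $U_i$ be the position in the $i$-th block. On our $b^m$ inputs the scheme is a finite decision
tree. Condition on reaching an internal node $\nu$, an event of probability $P(\nu)$. Let $X_i$ indicate that $U_i$ belongs to the set tested at $\nu$. Up to a known constant the reading
is $Y = X_1 + \cdots + X_m$. Put $H_\nu := H(Y)$ and $I_\nu := \sum_i I(U_i; Y)$, under the conditional law.

Pinsker's inequality gives $I(U_i; Y) \geq I(X_i; Y) \geq 2\, \mathbb{E}[(\mathbb{E}[X_i | Y] - \mathbb{E}[X_i])^2]$. Since
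$Y - \mathbb{E}[Y] = \sum_i (\mathbb{E}[X_i | Y] - \mathbb{E}[X_i])$, the Cauchy--Schwarz inequality shows that the variance of $Y$ satisfies $\mathbb{V}[Y] \leq m I_\nu / 2$.
An integer-valued variable has $H(Y) \leq \frac{1}{2} \ln\left(2\pi \mathrm{e} (\mathbb{V}[Y] + \frac{1}{12})\right)$ (see \cite{C-T}). Thus
\begin{equation}
H_\nu \leq \frac{1}{2} \ln\left(\pi \mathrm{e} \left(m I_\nu + \frac{1}{6}\right)\right).
\label{D1}
\end{equation}

The sequence of all readings and the vector $(U_1, \ldots, U_m)$ determine each other. By the chain rule,
\[
\sum_\nu P(\nu) H_\nu = m \ln b, \qquad \sum_\nu P(\nu) I_\nu = \sum_i H(U_i) = m \ln b,
\]
while $\sum_\nu P(\nu) = \mathbb{E}[T]$. So, with the weights $P(\nu)/\mathbb{E}[T]$, both $H_\nu$ and $I_\nu$ have average $\rho := m \ln b / \mathbb{E}[T]$. From $H_\nu \leq \ln(m+1)$ we get
$\rho \leq \ln(m+1)$. Averaging \eqref{D1} and using Jensen's inequality, we then obtain
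\[
\rho \leq \frac{1}{2} \ln\left(\pi \mathrm{e} \left(m \ln(m+1) + \frac{1}{6}\right)\right) = \left(\frac{1}{2} + o(1)\right) \ln m,
\]
which is the assertion.
\hfill $\blacksquare$

\medskip

\textbf{Theorem 2.} Every scheme uses at least $d$ tests on every $x$ with $d$ nonzero entries. Furthermore, uniformly in $N \geq d$,
\begin{equation}
T^*(N, d) \sim \max\left\{d, \ \frac{2d \log(N/d)}{\log d}\right\}, \qquad d \to \infty.
\label{D2}
\end{equation}

\smallskip

\textit{Proof}. Suppose that fewer than $d$ tests are made on $x$. Then some nonzero vector $\eta$, supported in the support of $x$, has sum zero on every tested set. We may assume that $\eta$ has a
negative entry. For the largest $t$ with $x + t\eta \geq 0$, the vector $x + t\eta$ gives the same readings as $x$ and has a smaller support. This contradicts the correctness of the scheme.

The upper bound in \eqref{D2} follows from Theorem 1. If $\lambda(N, d) = 1$, the lower bound has just been proved. Otherwise $N/d > \sqrt{d}$, so that $b := \lfloor N/d \rfloor$ satisfies
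$\log b \sim \log(N/d)$, and the lower bound follows from Lemma 4 with $m = d$.
\hfill $\blacksquare$

\medskip

\textbf{Remark 1.} The proof of the lower bound uses only vectors with at most $d$ nonzero entries. Hence \eqref{D2} remains true if the scheme is promised that at most $d$ specimens are contaminated.
By conditioning on the random choices, the lower bound also holds for the expected number of tests of randomized schemes that never err.

\medskip

\textbf{Remark 2.} Adaptivity is essential. If $N \geq 2d$ and fewer than $2d$ tests are fixed in advance, some nonzero vector with at most $2d$ nonzero entries has all its readings equal to zero. Its positive and
negative parts have the same readings and different supports, and one of them has at most $d$ nonzero entries. So a fixed design needs at least $2d$ tests to identify every such input with certainty, whereas
$T^*(N, d) \sim d$ for $N \leq d^{3/2}$.

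The function $d\, \lambda(N, d)$ also occurs in the work of Ferber, Sah, Sawhney and Zhu \cite{F-S-S-Z}. For $N$ a fixed power of $d$, it is asymptotically the number of rows from which every $d$ columns of a
random sign matrix with $N$ columns are linearly independent. Distinguishing all real vectors with $d$ nonzero entries, however, requires every $2d$ columns to be independent.

\subsection{Asymptotics of the expected number of tests}

We return to the probabilistic setting of \cite{P2}. Let $\xi_1, \ldots, \xi_N$ be independent Bernoulli variables with parameter $p$, and let $x_i = \xi_i w_i$, where the numbers $w_i > 0$ are unknown. Define
\[
E^*(N, p) := \inf_{\text{schemes}} \ \sup_{w \in (0, \infty)^N} \mathbb{E}\left[T(\xi_1 w_1, \ldots, \xi_N w_N)\right].
\]

\medskip

\textbf{Theorem 3.} Uniformly in $N$ and $p \in (0, 1]$,
\begin{equation}
E^*(N, p) \sim Np \, \max\left\{1, \ \frac{2 \log(1/p)}{\log(Np)}\right\}, \qquad Np \to \infty.
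\label{E1}
\end{equation}
The scheme of Theorem 1, which does not depend on $p$, attains this value within a factor $1 + \varepsilon + o(1)$.

\smallskip

\textit{Proof}. Put $\mu := Np$, so that the right-hand side of \eqref{E1} is $\mu\, \lambda(N, \mu)$. Consider the scheme of Theorem 1. On the event $\{d \geq \mu/2\}$ we have
$T \leq (1 + \varepsilon + o(1))\, d\, \lambda(N, \mu)$, by \eqref{C7} and by \eqref{C2} with $\delta = 1/\log \mu$. The complementary event has probability at most $4/\mu$, by Chebyshev's inequality, and on it
$T = O(\mu \log N)$. Its contribution to the expectation is thus $O(\log N)$, which is $o(\mu\, \lambda(N, \mu))$ by \eqref{C1}. Since $\mathbb{E}[d] = \mu$, the upper bound follows.

By Theorem 2 we always have $E^*(N, p) \geq \mu$. It remains to treat the case $\lambda(N, \mu) > 1$, in which $1/p > \sqrt{\mu} \to \infty$. Take all $w_i = 1$, fix $\theta > 0$, and form $\lfloor N/b \rfloor$ disjoint
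blocks of $b := \lfloor \theta/p \rfloor$ specimens. The number $m$ of blocks with exactly one contaminated specimen is binomial, with mean
\[
\lfloor N/b \rfloor\, b p (1 - p)^{b-1} \sim \mathrm{e}^{-\theta} \mu.
\]
Hence $m/\mu \to \mathrm{e}^{-\theta}$ in probability. Condition on the set of these blocks and on all loads outside them. We are then in the situation of Lemma 4, with $\log b \sim \log(1/p)$. It follows that
\[
E^*(N, p) \geq (2 - o(1))\, \mathrm{e}^{-\theta}\, \frac{\mu \log(1/p)}{\log \mu},
\]
and we let $\theta \to 0$.
\hfill $\blacksquare$

\medskip

\textbf{Corollary 1.} If $p \sim a/N^{\beta}$, with $a > 0$ and $0 \leq \beta < 1$, then, as $N \to \infty$,
\begin{equation}
E^*(N, p) \sim
\begin{cases}
a N^{1-\beta}, & 0 \leq \beta \leq 1/3, \\[4pt]
\dfrac{2\beta}{1-\beta}\, a N^{1-\beta}, & 1/3 \leq \beta < 1.
\end{cases}
\label{E2}
\end{equation}
If $p \sim a/N$, then the lower and the upper limit of $E^*(N, p)/\log N$ as $N \to \infty$ are both asymptotic to $2a/\log a$ as $a \to \infty$.

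\smallskip

\textit{Proof}. For $\beta < 1$ we have $Np \to \infty$ and $\log(1/p)/\log(Np) \to \beta/(1-\beta)$, so \eqref{E2} follows from \eqref{E1}. For $\beta = 1$ and fixed $a > 2$, the right-hand side of \eqref{E1} is asymptotic to
$2a \log N/\log a$. The last assertion follows from the uniformity in Theorem 3.
\hfill $\blacksquare$

\medskip

In the case $\beta = 1$, Corollary 1 identifies the coefficient of $\log N$ only in the limit of large $a$. We leave the rest as a question.

\medskip

\textbf{Open Question.} Let $p = a/N$ with $a > 0$ fixed. Does $E^*(N, p)/\log N$ converge as $N \to \infty$, and, if so, are equal loads asymptotically the least favorable ones?

\end{document}
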